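# The Price of Service Differentiation in Flexible Production Networks: Chains, Grids and Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much extra capacity does a production network need to promise different fill rates to different products, rather than the average rate to all? We study this question for symmetric networks of bounded degree with equal capacity costs. Demands are i.i.d. with a finite mean and a bounded, continuous, positive density, and the targets lie within a small distance δ of a common level. We bound the extra capacity from above and below by the value of a deterministic cut problem.

For bounded i.i.d. perturbations of the targets in a large network, this determines the order of the expected extra capacity per product. It is Θ(δ²) in a dedicated system and Θ(δ⁴) in the long chain and in every k-chain with fixed k ≥ 2. It is exp(−Θ(δ^(−4/3))) on a two-dimensional grid and exp(−Θ(δ^(−d))) on a grid of dimension d ≥ 3. On an expander, all sufficiently small perturbations that preserve the average target are exactly free. The same holds on a chain if the planner may choose the order of the products.

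*Key words:* Production Networks; Process Flexibility; Fill Rate Targets; Service Differentiation; Random Field Ising Model

## 1. Introduction

Products that share capacity rarely share a service target. A planner may owe a fill rate of 99% on one product and 91% on its neighbor. In a dedicated system such differences are costly, because the capacity needed to raise one fill rate exceeds the capacity saved by lowering another. In a flexible system, the planner can also deliver the difference by changing who is served first.

Lyu et al. (2019) characterize the fill rates that a given network can deliver. In one experiment, their Figure 2(b), they draw the targets of a 20-product long chain from intervals with a common midpoint. The chain's average capacity gap to full flexibility hardly responds to the width of the interval. This suggests that a sparse network may differentiate service almost for free, and leads to our question: **What does it cost to make fill rate targets unequal, and which feature of the network determines the cost?**

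We call this cost the *price of differentiation*. Priorities can move a bounded amount of service across each plant on the boundary of a group of products. If the group's excess target is larger than its boundary can carry, capacity must be moved, and moving capacity causes a loss. The price therefore depends on how the boundary of a group grows with its size.

Our results hold for symmetric networks of bounded degree, i.i.d. demands with a regular positive density, and small spreads δ. The assumptions are stated in Section 3.1.

(1) For every target vector in this range, we bound the price on both sides by a cut problem that involves only the network and the targets. The constants do not depend on the network's size (Theorem 1).

(2) For i.i.d. targets in large networks, we determine the order of the price on chains, and the order of its logarithm on grids of every dimension d ≥ 2 (Theorem 2). Networks with the same number of links can have a polynomial, an exponentially small, or a vanishing price.

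(3) The largest spread that is always free is proportional to the network's expansion. On a chain, the price is zero for interleaved targets, of order δ⁴ for random targets, and of order δ² for two segregated classes (Corollaries 1 and 2).

Section 2 reviews related work. Section 3 presents the model and the cut bounds, Section 4 treats random targets, and Section 5 applies the results to network design. Section 6 concludes. The proofs are in the Appendix.

## 2. Literature Review

Differentiated service from pooled resources is studied by Alptekinoğlu et al. (2013) and Zhong et al. (2018). Lyu et al. (2019) treat flexible networks, and Jiang et al. (2023) treat general service constraints. These papers characterize feasibility and give methods for computing capacities and policies. We use the feasibility theorem of Lyu et al. To our knowledge, the effect of the spread of the targets on a sparse network has been examined only numerically.

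The process flexibility literature begins with Jordan and Graves (1995). Chains are analyzed by Chou et al. (2010), Simchi-Levi and Wei (2012), and Wang and Zhang (2015). Expanders and random designs are analyzed by Chou et al. (2011), Chen et al. (2015), and Li et al. (2026). That work evaluates total sales at given capacities. Here capacities are optimized, and every product has its own constraint.

Our cut problem is the ground-state problem of the random field Ising model, and our estimates for it draw on that subject. The comparison of a region's random excess with its boundary is due to Imry and Ma (1975), and was developed in dimension three by Fisher et al. (1984). The exponent 4/3 comes from a theorem of Ding and Wirth (2023), which is related to the grid matching bound of Leighton and Shor (1989). Our dyadic argument for d ≥ 3 is in the style of Ajtai et al. (1984). Our construction for chains is a simple substitute for the taut string studied by Lifshits and Setterqvist (2015). The main new steps are the two-sided reduction from capacity configuration to the cut problem, and the second-order analysis of chains.

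## 3. Model Formulation and Cut Bounds

### 3.1. Problem Definition

A bipartite graph $\mathcal G$ links a set $\mathcal J$ of plants to a set $\mathcal I$ of products. For $U\subseteq\mathcal I$, let $\Gamma(U)$ be the set of plants that serve some product in $U$. For a vector $v$, write $v(U)=\sum_{i\in U}v_i$. We make two assumptions throughout.

**Assumption 1.** The demands $X_i$ are i.i.d. with finite mean $\mu$. Their density $\varphi$ is bounded, continuous and positive on $(0,\infty)$.

**Assumption 2.** There are $n$ plants and $n$ products, and every node has degree $k$. The automorphisms of $\mathcal G$ act transitively on the plants and on the products. Capacity costs the same at every plant.

Assumption 1 covers exponential and lognormal demands, and normal demands conditioned to be positive. Assumption 2 covers the dedicated system and the $k$-chain, in which plant $j$ serves products $j,\dots,j+k-1$ modulo $n$.

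The planner chooses capacities $S$, observes demand, and then allocates. The most that can be delivered to $U$ is

$$f(U\mid X,S)=X(U)+\min_{V\subseteq U}\{S(\Gamma(V))-X(V)\}.\tag{1}$$

Let $F(U,S)=\mathbf E f(U\mid X,S)$. By Theorem 1 of Lyu et al. (2019), some policy gives every product $i$ an expected delivery of at least $\beta_i\mu$ if and only if

$$F(U,S)\ge\mu\,\beta(U)\qquad\text{for all }U\subseteq\mathcal I.\tag{2}$$

Let $Z(\beta)$ be the least total capacity that satisfies (2). Fix $b\in(0,1)$ and write $\beta_i=b+h_i$. When $h(\mathcal I)=0$, the price of differentiation is $Z(b+h)-Z(b)$, and we call $h$ *free* if this is zero.

Define $s$ and $\bar s$ by

$$F(\mathcal I,s\mathbf 1)=nb\mu,\qquad \mathbf E\min(X_1,\bar s)=b\mu.$$

A regular bipartite graph has a perfect matching, so we may take $b\mu\le s\le\bar s$. The minimizer in (1) is almost surely unique. Let $g$ be the probability that a given plant belongs to $\Gamma(V)$, where $V$ is the minimizer for $U=\mathcal I$ and $S=s\mathbf 1$. Then $g\ge\mathbf P(X_1>k\bar s)>0$.

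Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $k$, $b$ and $\varphi$. They may change from line to line.

### 3.2. Upper and Lower Bounds

Let $\partial U$ be the set of plants that serve both a product in $U$ and a product outside $U$. For $t>0$, define

$$M_t(h)=\max_{U\subseteq\mathcal I}\{h(U)-t|\partial U|\}\ \ge 0 .$$

This is the largest excess target that remains after each boundary plant has carried $t$ units. The next lemma shows that boundary plants can carry a fixed amount.

**Lemma 1.** *Let $\kappa=(b/k)\,\mathbf P(X_1\ge k\bar s)^k$. For every $U$, we have $F(U,s\mathbf 1)\ge\mu(b|U|+\kappa|\partial U|)$.*

**Theorem 1.** *Under Assumptions 1 and 2, $Z(b)=ns$. There are positive constants $\delta_0,K,c,C$, depending only on $k$, $b$ and $\varphi$, such that whenever $\|h\|_\infty\le\delta_0$,*

$$\frac{\mu}{g}\,h(\mathcal I)+\frac{c}{n}\,M_K(h)^2\ \le\ Z(b+h)-Z(b)\ \le\ C\,M_\kappa(h).\tag{3}$$

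The upper bound keeps capacity uniform and buys extra capacity only for what the boundaries cannot carry. The lower bound must exclude every way of relocating capacity. We obtain it from a dual solution that joins two random minimum cuts, taken at different capacity levels, along the boundary of $U$.

The two sides of (3) differ by a square. On grids this changes only a constant in the exponent. On chains it matters, and the following proposition closes the gap. An *arc* is a set of cyclically consecutive products.

**Proposition 1.** *Consider a $k$-chain with $k\ge2$ under Assumption 1. There is $\delta_1>0$, depending only on $k$, $b$ and $\varphi$, with the following property. Suppose that $\|h\|_\infty,\|\tilde h\|_\infty\le\delta_1$, that $h(\mathcal I)=\tilde h(\mathcal I)$, and that $(h-\tilde h)(A)\le\kappa/2$ for every arc $A$. Then*

$$Z(b+h)-Z(b)\le\frac{\mu}{g}\,h(\mathcal I)+C\|\tilde h\|_2^2 .$$

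Priorities deliver the rapidly varying part $h-\tilde h$. Capacity follows the remaining part $\tilde h$, at a quadratic loss.

## 4. Random Targets on Chains and Grids

Let $\xi_i$ be i.i.d. with mean zero, positive variance and $|\xi_i|\le1$, independent of demand. The planner observes the targets $b+\delta\xi_i$ before choosing capacities. The expected price per product is

$$\Pi(\delta)=\frac{\mathbf E Z(b+\delta\xi)-Z(b)}{n}.$$

A *$d$-dimensional grid* has plants and products indexed by $(\mathbb Z/N\mathbb Z)^d$, and plant $x$ serves the products $x+B$. Here $B\subset\mathbb Z^d$ is a fixed finite set whose differences generate $\mathbb Z^d$. Grids satisfy Assumption 2 with $k=|B|$ when $N$ is large.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and fix one of the network families below. For every sufficiently small $\delta>0$, and every network in the family that is large enough in terms of $\delta$, the following bounds hold. The constants may also depend on $B$ and on the law of $\xi_1$, but not on $\delta$ or $n$.*

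| Network | Lower bound on $\Pi(\delta)$ | Upper bound on $\Pi(\delta)$ |
|---|---|---|
| Dedicated | $c\delta^2$ | $C\delta^2$ |
| $k$-chain, fixed $k\ge2$ | $c\delta^4$ | $C\delta^4$ |
| Grid, $d=2$ | $\exp(-C\delta^{-4/3})$ | $\exp(-c\delta^{-4/3})$ |
| Grid, fixed $d\ge3$ | $\exp(-C\delta^{-d})$ | $\exp(-c\delta^{-d})$ |

The exponents have a simple interpretation. An arc of length $L$ has an excess target of order $\delta\sqrt L$ and a boundary of bounded size. Priorities therefore absorb all variation up to length $\delta^{-2}$. Beyond that length, capacity must follow local averages of size $\delta^2$, and the loss is their square.

In the plane, a square's excess and its boundary both grow linearly with its side. Only exponentially large regions with irregular boundaries typically cause a loss. In higher dimensions, the loss comes from rare cubes of side about $1/\delta$ in which all the targets are high.

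## 5. Application: Making Differentiation Free

Define the expansion of the network by $\alpha(\mathcal G)=\min_{0<|U|\le n/2}|\partial U|/|U|$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) If $\delta\le\min\{\delta_0,\kappa\alpha(\mathcal G)\}$, then every $h$ with $h(\mathcal I)=0$ and $\|h\|_\infty\le\delta$ is free. Moreover, $\Pi(\delta)\le C\delta/\sqrt n$.*

*(ii) If $K\alpha(\mathcal G)<\delta\le\delta_0$, then some such $h$ is not free.*

**Example 1.** Consider three families in which every plant serves three products.

- In the 3-chain, the price for random targets is of order $\delta^4$.
- In the planar grid with $B=\{0,e_1,e_2\}$, it is $\exp(-\Theta(\delta^{-4/3}))$.
- Index plants and products by $SL_2(\mathbb F_p)$. Let plant $x$ serve $x$, $xu$ and $xv$, where $u$ and $v$ are the two elementary matrices with off-diagonal entry 1. The expansion is bounded away from zero (Lubotzky 1994), so all sufficiently small spreads that preserve the average are free. ∎

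A chain has poor expansion, but a planner who chooses the order of the products can compensate for this.

**Corollary 2.** *Consider a $k$-chain with $k\ge2$ under Assumption 1. Let $\delta$ be sufficiently small in terms of $k$, $b$ and $\varphi$.*

*(i) Any targets with average $b$ and $\|h\|_\infty\le\delta$ can be arranged around the chain so that they are free.*

*(ii) Suppose $h=\delta$ on an arc of $n/2$ products, $h=-\delta$ elsewhere, and $n\ge C/\delta$. Then the price per product is $\Theta(\delta^2)$.*

Premium and standard products should therefore be interleaved along a chain. Segregating them gives the same order of cost as having no flexibility.

## 6. Conclusion

In symmetric sparse networks with i.i.d. demand, the price of small differences in fill rate targets is controlled by a cut problem. The long chain reduces the price of random differences from second order to fourth order. Longer chaining of any fixed degree does not improve that order, whereas a two-dimensional pattern makes the price exponentially small.

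We have compared each network with itself at a uniform target, and have not ranked networks by $Z(b)$. Our constants are not sharp and do not give numerical predictions for a 20-product system. The leading constant for the long chain remains open, as do extensions to asymmetric networks and correlated demands.

## References

Ajtai, M., J. Komlós, G. Tusnády. 1984. On optimal matchings. *Combinatorica* 4, 259–264.

Alptekinoğlu, A., A. Banerjee, A. Paul, N. Jain. 2013. Inventory pooling to deliver differentiated service. *M&SOM* 15, 33–44.

Chen, X., J. Zhang, Y. Zhou. 2015. Optimal sparse designs for process flexibility via probabilistic expanders. *Oper. Res.* 63, 1159–1176.

Chou, M. C., G. A. Chua, C. P. Teo, H. Zheng. 2010. Design for process flexibility: Efficiency of the long chain and sparse structure. *Oper. Res.* 58, 43–58.

Chou, M. C., G. A. Chua, C. P. Teo, H. Zheng. 2011. Process flexibility revisited: The graph expander and its applications. *Oper. Res.* 59, 1090–1105.

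Ding, J., M. Wirth. 2023. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. *Duke Math. J.* 172, 1781–1811.

Fisher, D. S., J. Fröhlich, T. Spencer. 1984. The Ising model in a random magnetic field. *J. Stat. Phys.* 34, 863–870.

Goldstein, L. 2010. Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38, 1672–1689.

Imry, Y., S. Ma. 1975. Random-field instability of the ordered state of continuous symmetry. *Phys. Rev. Lett.* 35, 1399–1401.

Jiang, J., S. Wang, J. Zhang. 2023. Achieving high individual service levels without safety stock? Optimal rationing policy of pooled resources. *Oper. Res.* 71, 358–377.

Jordan, W. C., S. C. Graves. 1995. Principles on the benefits of manufacturing process flexibility. *Management Sci.* 41, 577–594.

Leighton, T., P. Shor. 1989. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica* 9, 161–187.

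Li, W., X. Niu, Y. Wei, J. Xu. 2026. Optimality of random regular graphs in sparse network designs. arXiv:2606.14995.

Lifshits, M., E. Setterqvist. 2015. Energy of taut strings accompanying Wiener process. *Stochastic Process. Appl.* 125, 401–427.

Lubotzky, A. 1994. *Discrete Groups, Expanding Graphs and Invariant Measures.* Birkhäuser.

Lyu, G., W.-C. Cheung, M. C. Chou, C.-P. Teo, Z. Zheng, Y. Zhong. 2019. Capacity allocation in flexible production networks: Theory and applications. *Management Sci.* 65, 5091–5109.

Simchi-Levi, D., Y. Wei. 2012. Understanding the performance of the long chain and sparse designs in process flexibility. *Oper. Res.* 60, 1125–1141.

Wang, X., J. Zhang. 2015. Process flexibility: A distribution-free bound on the performance of k-chain. *Oper. Res.* 63, 555–571.

Zhong, Y., Z. Zheng, M. C. Chou, C. P. Teo. 2018. Resource pooling and allocation policies to deliver differentiated service. *Management Sci.* 64, 1555–1573.

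## Appendix. Technical Proofs

Sections A.1–A.3 prove Lemma 1 and Theorem 1, and Section A.4 proves Proposition 1. Sections A.5 and A.6 prove Theorem 2. Section A.7 proves the corollaries.

### A.1. Proof of Lemma 1

At capacities $s\mathbf 1$, use the maximum flow of least Euclidean norm. It is unique, so the rule commutes with automorphisms.

Call a plant *congested* if each of its products has demand at least $ks$. No product can receive more than $ks$, so a congested plant may divide its capacity arbitrarily among its products. Replace the allocation of every congested plant by an equal split. The result is still a maximum flow and still commutes with automorphisms. Hence every product receives $b\mu$ in expectation.

Now let each congested plant in $\partial U$ give all its capacity to products in $U$. Each such change adds at least $s/k\ge b\mu/k$ to the delivery to $U$. A plant is congested with probability at least $\mathbf P(X_1\ge k\bar s)^k$. ∎

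### A.2. Two Auxiliary Lemmas

**Lemma 2.** *Let $p=\mathbf P(X_1\ge2k\bar s+1)$. Suppose that $S_j\le2s$ for all $j$, that $0\le r_i\le p$ for all $i$, and that $F(U,S)\ge\mu\beta(U)-r(U)$ for all $U$. Then $Z(\beta)\le S(\mathcal J)+r(\mathcal I)/p$.*

*Proof.* For each $i$, add $r_i/p\le1$ units to a plant serving $i$, and reserve them for $i$. The original capacities deliver at most $2k\bar s$ to $i$. The new units are therefore fully used with probability at least $p$. Each $F(U,\cdot)$ rises by at least $r(U)$, and (2) holds. ∎

Let $V_U(S)$ be the minimizer in (1). For $i\in U$, put $\Phi(V)=S(\Gamma(V))-X(V\setminus\{i\})$ and

$$Q_i^U(S)=\min_{V\subseteq U,\ i\in V}\Phi(V)-\min_{V\subseteq U,\ i\notin V}\Phi(V).$$

This threshold does not depend on $X_i$. Comparing sets with and without $i$ gives $0\le Q_i^U(S)\le S(\Gamma(\{i\}))$. Almost surely,

$$i\in V_U(S)\iff X_i>Q_i^U(S).\tag{4}$$

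The threshold is nonincreasing in the other demands, by the usual lattice argument. Let $X\le\tilde X$. Let $A$ attain the first minimum for $X$, and let $A'$ attain the second for $\tilde X$. Submodularity of $S(\Gamma(\cdot))$ gives

$$\tilde\Phi(A\cup A')+\Phi(A\cap A')\le\Phi(A)+\tilde\Phi(A').$$

Since $i\in A\cup A'$ and $i\notin A\cap A'$, the claim follows.

**Lemma 3.** *Let $0<\sigma\le1$, $V=V_{\mathcal I}(s\mathbf 1)$ and $V'=V_{\mathcal I}((s+\sigma)\mathbf 1)$. Then $V'\subseteq V$ almost surely, and $\mathbf E[X_i;\,i\in V\setminus V']\ge c\sigma$.*

*Proof.* Let $Q$ and $Q'$ be the thresholds of $i$ at the two capacity levels. Multiplying all demands and capacities by $1+\sigma/s$ multiplies the threshold by the same factor. Returning the demands to their original values cannot lower it. Thus $Q'\ge(1+\sigma/s)Q$, and (4) gives $V'\subseteq V$.

Fix a plant $j$ serving $i$. With probability at least $c$, its other products have total demand at most $s/2$. On this event, deleting all the products of $j$ from any set containing $i$ lowers $\Phi$ by at least $s/2$. Hence $s/2\le Q\le ks$.

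The interval $(Q,(1+\sigma/s)Q)$ then has length at least $\sigma/2$. It lies in $[b\mu/2,\,k(\bar s+1)]$, where $\varphi$ is bounded below. The demand $X_i$ is independent of the event and of $Q$. When it falls in this interval, $i\in V\setminus V'$ and $X_i\ge b\mu/2$. ∎

### A.3. Proof of Theorem 1

Take $\delta_0=\frac12\min\{b,1-b,p/\mu\}$. We prove (3) with $ns$ in place of $Z(b)$. Setting $h=0$ then gives $Z(b)=ns$.

**Upper bound.** Consider vectors $r\ge0$ that satisfy

$$\mu h(U)-r(U)\le\mu\kappa|\partial U|\qquad\text{for all }U.\tag{5}$$

The vector $\mu h^+$ is one. Starting from it, decrease each coordinate in turn as far as these constraints allow. At the end, every $i$ with $r_i>0$ lies in a set for which (5) is tight.

The function $|\partial U|$ is submodular, so the union $U^*$ of all tight sets is tight. It contains the support of $r$, and therefore

$$r(\mathcal I)=\mu h(U^*)-\mu\kappa|\partial U^*|\le\mu M_\kappa(h).$$

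Lemma 1 and (5) give $F(U,s\mathbf 1)\ge\mu\beta(U)-r(U)$. Also $r_i\le\mu\delta_0\le p$. Lemma 2 now yields $Z(\beta)\le ns+\mu M_\kappa(h)/p$.

**Lower bound.** Let $S$ be feasible, and let $y_i$ be the delivery to product $i$ under a policy that meets the targets. For constants $\lambda_i\ge0$ and random variables $z_i\in[0,\lambda_i]$,

$$\sum_i\lambda_iy_i\le\sum_i(\lambda_i-z_i)X_i+\sum_jS_j\max_{i:\,j\text{ serves }i}z_i .$$

If each of these maxima has expectation at most 1, it follows that

$$S(\mathcal J)\ge\sum_i\big\{\lambda_i\beta_i\mu-\mathbf E[(\lambda_i-z_i)X_i]\big\}.\tag{6}$$

Take $V,V'$ from Lemma 3 and put $s'=s+\sigma$. Define

$$a=\mathbf E[X_i;\,i\notin V],\qquad a'=\mathbf E[X_i;\,i\notin V'],\qquad g'=\mathbf P(j\in\Gamma(V'))>0.$$

By symmetry these do not depend on $i$ or $j$. The definition of $s$ gives $b\mu=a+sg$. Optimality of $V'$ gives $a'+s'g'\le a+s'g$. Together with Lemma 3,

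$$c\sigma\le a'-a\le s'(g-g').\tag{7}$$

In particular, $\gamma:=1/g'-1/g\ge g-g'\ge c\sigma$.

Fix $U$, and let $U^\circ$ consist of its products that are served by no plant in $\partial U$. Then $|U\setminus U^\circ|\le k|\partial U|$. Choose

$$(\lambda_i,z_i)=\begin{cases}(1/g',\ \mathbf 1\{i\in V'\}/g'),& i\in U^\circ,\\ (1/g,\ \mathbf 1\{i\in V'\}/g),& i\in U\setminus U^\circ,\\ (1/g,\ \mathbf 1\{i\in V\}/g),& i\notin U.\end{cases}$$

If plant $j$ serves only products in $U$, its maximum is at most $\mathbf 1\{j\in\Gamma(V')\}/g'$. Otherwise it serves no product in $U^\circ$. Since $V'\subseteq V$, its maximum is then at most $\mathbf 1\{j\in\Gamma(V)\}/g$. Thus (6) applies.

Using $b\mu=a+sg$ and (7), we bound the summands in (6) in the three cases:

$$\begin{aligned}
i\in U^\circ:&\quad(\beta_i\mu-a')/g'\ \ge\ s+\mu h_i/g+\gamma(\mu h_i-\sigma),\\
i\in U\setminus U^\circ:&\quad(\beta_i\mu-a')/g\ \ge\ s+\mu h_i/g-\gamma s',\\
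i\notin U:&\quad(\beta_i\mu-a)/g\ =\ s+\mu h_i/g .
\end{aligned}$$

The first line uses $sg-s'(g-g')=sg'-\sigma(g-g')$ and $(g-g')/g'\le\gamma$. The second uses $(g-g')/g\le\gamma$.

Set $K=k(1+(\bar s+1)/\mu)$. Summing, and using $h(U^\circ)\ge h(U)-k|\partial U|$, we obtain

$$S(\mathcal J)\ge ns+\frac\mu g\,h(\mathcal I)+\gamma\big[\mu\big(h(U)-K|\partial U|\big)-\sigma n\big].$$

If $M_K(h)>0$, take $U$ to be a maximizer and $\sigma=\mu M_K(h)/(2n)\le1$. The last term is then at least $cM_K(h)^2/n$. If $M_K(h)=0$, take $U=\emptyset$, for which the summands give $ns+\mu h(\mathcal I)/g$ exactly. ∎

### A.4. Proof of Proposition 1

Distances are measured around the ring, and the distance to the empty set is infinite. A set $U\ne\mathcal I$ has at most $|\partial U|$ maximal arcs. Indeed, if $i$ is the last product of an arc, then plant $i$ lies in $\partial U$.

Put $w=\mu\tilde h/g$ and $S^t=s\mathbf 1+tw$ for $0\le t\le1$. For small $\delta_1$, all these capacities lie in $[s/2,2s]$.

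**Step 1: Thresholds are local.** Call a plant *quiet* if its products have total demand below $b\mu/2$. This has probability at least $c$. If a quiet plant does not serve $i$, both minimizers in the definition of $Q_i^U(S^t)$ avoid its products, since deleting them would lower $\Phi$.

Inspect the plants $i-k,i-2k,\dots$ and $i+1,i+1+k,\dots$, taking at most $n/(4k)$ steps on each side. These plants serve disjoint sets of products, and none serves $i$. Let $D_i$ be $k$ times the number of steps needed to find a quiet plant on both sides. Put $D_i=n$ if the search fails. By independence, there is a constant $\rho<1$ such that $\mathbf P(D_i\ge x)\le C\rho^x$ for all $x\ge0$.

When the search succeeds, the products of the two quiet plants separate the ring into two parts that share no plant. The part not containing $i$ contributes equally to both minima and cancels. In all cases, then, $Q_i^U(S^t)$ depends on $U$ and $S^t$ only within distance $D_i$ of $i$.

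Each minimum is 1-Lipschitz in the $\ell_1$ norm of the capacities, and thresholds at $s\mathbf 1$ lie in $[0,ks]$. Hence

$$|Q_i^U(S^t)-Q_i^{\mathcal I}(s\mathbf 1)|\le 2\sum_{l:\,\operatorname{dist}(l,i)\le D_i}|w_l|+ks\,\mathbf 1\{\operatorname{dist}(i,\mathcal I\setminus U)\le D_i\}.$$

By (4), the probability that $V_U(S^t)$ and $V_{\mathcal I}(s\mathbf 1)$ disagree on $i$ is at most $\|\varphi\|_\infty$ times the expectation of the left side. Sum this over the products of a plant $j$ that serves only products in $U$. We get

$$\big|\mathbf P\big(j\in\Gamma(V_U(S^t))\big)-g\big|\le C\rho^{\operatorname{dist}(j,\mathcal I\setminus U)}+C\sum_l\rho^{\operatorname{dist}(j,l)}|w_l|.\tag{8}$$

**Step 2: A second-order estimate.** Differentiating (1) along $S^t$ gives

$$F(U,S^1)-F(U,S^0)=\int_0^1\sum_{j\in\Gamma(U)}w_j\,\mathbf P\big(j\in\Gamma(V_U(S^t))\big)\,dt .$$

Plant $j$ serves product $j$, so the plants in $\Gamma(U)\setminus\partial U$ are exactly those indexed by $U\setminus\partial U$. Apply (8) to them. Each plant in $\partial U$ causes an error of at most $2\|w\|_\infty$. Summing over the maximal arcs of $U$ gives $\sum_{j\in U}\rho^{\operatorname{dist}(j,\mathcal I\setminus U)}\le C|\partial U|$. Therefore

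$$F(U,S^1)\ge F(U,s\mathbf 1)+g\,w(U)-C\|w\|_\infty|\partial U|-r(U),$$

where

$$r_j=C|w_j|\sum_l\rho^{\operatorname{dist}(j,l)}|w_l|.$$

We have $r_j\le C\|w\|_\infty^2$. The inequality $2|w_jw_l|\le w_j^2+w_l^2$ gives $r(\mathcal I)\le C\|w\|_2^2$.

**Step 3: Feasibility.** The hypotheses imply $(h-\tilde h)(U)\le(\kappa/2)|\partial U|$ for every $U$. Choose $\delta_1$ so small that $C\|w\|_\infty\le\mu\kappa/2$ and $r_j\le p$. Lemma 1 and Step 2 then give $F(U,S^1)\ge\mu\beta(U)-r(U)$. By Lemma 2,

$$Z(\beta)\le ns+w(\mathcal J)+r(\mathcal I)/p\le ns+\frac\mu g\,h(\mathcal I)+C\|\tilde h\|_2^2 .\qquad∎$$

### A.5. Proof of Theorem 2: Dedicated Systems and the Upper Bound for Chains

In a dedicated system, $Z(\beta)=\sum_i\psi(\beta_i)$, where $\psi$ is the inverse of $x\mapsto\mathbf E\min(X_1,x)/\mu$. Its second derivative is $\mu^2\varphi(\psi)/\mathbf P(X_1>\psi)^3$, which is continuous and positive. Taylor's theorem gives $\Pi(\delta)=\Theta(\delta^2)$.

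For a chain, let $h=\delta\xi$, $\eta=\kappa/16$ and $\delta\le\min\{\eta,\delta_1\}$. Scan the products $1,\dots,n$. Close a block as soon as its sum of $h_i$ reaches $\eta$ in absolute value, and then start a new block. Any remaining products form a final block. Let $\tilde h$ equal the average of $h$ on each block.

Running sums within a block are at most $2\eta$ in absolute value. Hence $h-\tilde h$ has total zero, and its prefix sums are at most $4\eta$ in absolute value. Its sum on any arc is at most $8\eta=\kappa/2$, so Proposition 1 applies.

Extend $\xi$ to an infinite sequence, so that the block lengths $\ell_1,\ell_2,\dots$ are i.i.d. Hoeffding's maximal inequality gives

$$\mathbf P(\ell_1\le x)\le2\exp\big(-\eta^2/(2\delta^2x)\big),\qquad\text{so}\qquad\mathbf E[1/\ell_1]\le4\delta^2/\eta^2 .$$

Let $R$ be the number of blocks closed by position $n$. The block sums, truncated at position $n$, are orthogonal martingale increments. Their squares have total expectation at most $n\delta^2$, so $\mathbf ER\le n\delta^2/\eta^2$.

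A closed block of length $\ell$ contributes at most $4\eta^2/\ell$ to $\|\tilde h\|_2^2$. The remainder contributes at most $\eta^2$. The event $\{R\ge m-1\}$ is independent of $\ell_m$. Consequently,

$$\mathbf E\|\tilde h\|_2^2\le4\eta^2(\mathbf ER+1)\,\mathbf E[1/\ell_1]+\eta^2\le C(n\delta^4+1).$$

Since $\mathbf Eh(\mathcal I)=0$, Proposition 1 gives $\Pi(\delta)\le C\delta^4$ for $n\ge\delta^{-4}$. ∎

### A.6. Proof of Theorem 2: Grids and the Lower Bound for Chains

Here a chain is treated as a grid with $d=1$, and constants may depend on $B$ and on the law of $\xi_1$. Theorem 1 and Jensen's inequality give

$$c\big(\mathbf EM_K(\delta\xi)/n\big)^2\le\Pi(\delta)\le C\,\mathbf EM_\kappa(\delta\xi)/n.\tag{9}$$

Let $e(U)$ be the number of nearest-neighbor lattice edges leaving $U$. Two products of one plant are joined by a lattice path of bounded length. Conversely, each unit vector is a sum of boundedly many differences of elements of $B$. Every boundary plant is therefore within bounded distance of a boundary edge, and vice versa. Thus $c\,e(U)\le|\partial U|\le C\,e(U)$.

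After rescaling $\delta$ by constants, it suffices to estimate

$$m(\delta)=N^{-d}\,\mathbf E\max_U\{\delta\xi(U)-e(U)\}.$$

Let $\Lambda_L\subset\mathbb Z^d$ be a cube of side $L$, and put $W_L=\max_{U\subseteq\Lambda_L}\{\delta\xi(U)-e(U)\}$. For $N\ge2dL^2$ and $\delta\le1$,

$$\frac{\mathbf EW_L}{(2L)^d}\le m(\delta)\le\frac{\mathbf EW_L}{L^d}+\frac{2d+1}{L}.\tag{10}$$

To see this, pack $\lfloor N/L\rfloor^d$ disjoint cubes into the torus. For the lower bound, take the union of their maximizers and use subadditivity of $e$. For the upper bound, intersect $U$ with each cube. This adds at most $2dL^{d-1}$ boundary edges per cube, and the uncovered sites form a fraction at most $dL/N$ of the torus.

**Dimension one.** Take $L=\lceil\delta^{-2}\rceil$. By the central limit theorem, $\mathbf EW_L\ge\mathbf E(\delta\xi(\Lambda_L)-2)^+\ge c$ for small $\delta$. Hence $m(\delta)\ge c\delta^2$, and (9) gives $\Pi(\delta)\ge c\delta^4$.

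**Dimension two.** For a field $Y$, define

$$H_L(Y)=\max_{\emptyset\ne A\subseteq\Lambda_L}Y(A)/e(A).$$

The maximum is attained by a connected set, because numerator and denominator both add over components. We use the greedy lattice animal theorem of Ding and Wirth (2023): for i.i.d. standard normal variables $G_x$ and all large $L$,

$$c(\log L)^{3/4}\le\mathbf EH_L(G)\le C(\log L)^{3/4}.\tag{11}$$

*Upper bound.* In convex order, $\xi_x$ is dominated by a uniform random sign, which is dominated by $\sqrt{\pi/2}\,G_x$. Since $W_L$ is convex in the field, we may replace $\delta\xi$ by $\delta'G$, where $\delta'=\sqrt{\pi/2}\,\delta$.

Choose $L=\lfloor\exp(c\delta^{-4/3})\rfloor$, with $c$ so small that $\mathbf EH_L(G)\le1/(2\delta')$. Each ratio $G(A)/e(A)$ has variance $|A|/e(A)^2\le1/16$. Gaussian concentration gives

$$\mathbf P\big(H_L(G)>1/\delta'\big)\le\exp(-2/\delta'^2).$$

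Outside this event $W_L=0$, and always $W_L\le\delta'\sum_x|G_x|$. By Cauchy–Schwarz, $\mathbf EW_L/L^2\le\delta'\exp(-1/\delta'^2)$. Now (10) gives $m(\delta)\le\exp(-c\delta^{-4/3})$ for small $\delta$.

*Lower bound.* Let $\nu^2=\operatorname{Var}\xi_1$ and $\ell=L^2$. Tile $\Lambda_{L^3}$ by $L^2$ squares of side $\ell$. Let $Y_x$ be the sum of $\xi$ over square $x$, divided by $\nu\ell$.

A standardized sum of $\ell^2$ copies of $\xi_1$ is within Wasserstein-1 distance $\mathbf E|\xi_1|^3/(\nu^3\ell)$ of the standard normal law (Goldstein 2010). We can therefore couple $Y$ with $G$ so that $\sum_x\mathbf E|Y_x-G_x|\le C$. By (11),

$$\mathbf EH_L(Y)\ge c(\log L)^{3/4}-C.$$

The union $\hat A$ of the squares indexed by $A$ has $\xi(\hat A)=\nu\ell\,Y(A)$ and $e(\hat A)=\ell\,e(A)$. Hence $W_{L^3}\ge(\delta\nu H_L(Y)-1)^+$. For $L=\lceil\exp(C\delta^{-4/3})\rceil$ with $C$ large, this gives $\mathbf EW_{L^3}\ge1$. By (10), $m(\delta)\ge\exp(-C\delta^{-4/3})$.

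**Dimension $d\ge3$.**

*Lower bound.* Choose $\theta>0$ with $\mathbf P(\xi_1\ge\theta)\ge\theta$, and let $L=\lceil4d/(\theta\delta)\rceil$. With probability at least $\theta^{L^d}$, every $\xi_x$ in $\Lambda_L$ is at least $\theta$. In that case $W_L\ge\delta\theta L^d-2dL^{d-1}\ge1$. Thus $m(\delta)\ge\exp(-C\delta^{-d})$.

*Upper bound.* In a cube $\Lambda$ of side $\ell$, let $e_\Lambda(U)$ count the boundary edges of $U$ that lie inside $\Lambda$. Then

$$\min\{|U\cap\Lambda|,|\Lambda\setminus U|\}\le(\ell/2)\,e_\Lambda(U).\tag{12}$$

Indeed, join each ordered pair of sites by the path that corrects the coordinates in order. Each directed edge lies on at most $\ell^{d+1}/4$ paths, and every path from $U$ to its complement uses a boundary edge. So $|U\cap\Lambda|\,|\Lambda\setminus U|\le\ell^{d+1}e_\Lambda(U)/4$, which implies (12).

Let $L=2^R$. Let $P_r\xi$ be the field obtained by averaging $\xi$ over the dyadic cubes of side $2^r$ in $\Lambda_L$, and put $A_r=\|P_r\xi\|_\infty\le1$. The field $P_r\xi-P_{r+1}\xi$ sums to zero on each dyadic cube of side $2^{r+1}$. By (12), its sum over $U$ is at most $2^r(A_r+A_{r+1})\,e(U)$. Telescoping gives

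$$\delta\xi(U)\le\Big(2\delta\sum_{r=0}^R2^rA_r\Big)e(U)+\delta|\xi(\Lambda_L)|\qquad\text{for all }U\subseteq\Lambda_L.\tag{13}$$

Choose $r_0$ with $1/(16\delta)<2^{r_0}\le1/(8\delta)$. The terms with $r\le r_0$ contribute at most $1/2$ to the coefficient of $e(U)$. Suppose that

$$A_{r_0+t}\le\tfrac13\,2^{-5t/4}\qquad\text{for all }1\le t\le R-r_0.\tag{14}$$

The remaining terms then contribute at most $\frac1{12}\sum_{t\ge1}2^{-t/4}<1/2$. Hence $W_L\le\delta|\xi(\Lambda_L)|$.

Put $\omega=2^{r_0d}/18$. By Hoeffding's inequality and a union bound, (14) fails with probability at most

$$2L^d\sum_{t\ge1}\exp\big(-\omega\,2^{t(d-5/2)}\big)\le CL^de^{-\omega}.$$

Let $L$ be the largest power of two with $L^{d+1}\le e^\omega$. Then $L\ge\exp(c\delta^{-d})$ for small $\delta$. Since $W_L\le L^d$ always, we obtain $\mathbf EW_L/L^d\le L^{-d/2}+C/L$. By (10), $m(\delta)\le\exp(-c\delta^{-d})$.

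Substituting these estimates in (9) completes the proof of Theorem 2. ∎

### A.7. Proofs of Corollaries 1 and 2

**Corollary 1.** Suppose $\|h\|_\infty\le\delta\le\kappa\alpha(\mathcal G)$. If $|U|\le n/2$, then $h(U)\le\kappa|\partial U|$. Otherwise,

$$h(U)\le h(\mathcal I)+\delta|\mathcal I\setminus U|\le h(\mathcal I)+\kappa|\partial U|.$$

Thus $M_\kappa(h)\le h(\mathcal I)^+$. Both claims in (i) follow from Theorem 1 and $\mathbf E|\xi(\mathcal I)|\le\sqrt n$.

For (ii), let $U$ attain $\alpha(\mathcal G)$. Set $h=\delta$ on $U$ and $h=-\delta|U|/(n-|U|)$ elsewhere. Then $M_K(h)\ge(\delta-K\alpha(\mathcal G))|U|>0$, so the price is positive by Theorem 1. ∎

**Corollary 2.** For (i), place the products one at a time. Whenever the running sum of $h$ is nonzero, choose next a product whose $h_i$ has the opposite sign. One exists because the total is zero. All prefix sums then lie in $[-\delta,\delta]$, so every arc has sum at most $2\delta$. If $\delta\le\kappa/2$, then $M_\kappa(h)=0$, and Theorem 1 shows that $h$ is free.

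For (ii), the arc on which $h=\delta$ has at most $2k$ boundary plants. Hence $M_K(h)\ge\delta n/2-2kK\ge\delta n/4$ when $n\ge8kK/\delta$. Theorem 1 gives the lower bound, and Proposition 1 with $\tilde h=h$ gives the upper bound. ∎
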